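\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\diag}{\mathrm{diag}}

\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{model}{Model}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{A Short Proof of the Central Limit Theorem for\\ Degree-$\alpha$ Laplacian Spectral Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Park and Hao proved that the rows of the spectral embedding of $D^{-\alpha}AD^{-\alpha}$ are asymptotically Gaussian under a random dot product graph model. We give a short, self-contained proof of their theorem. The observed degrees are kept inside the low-rank signal, so the Laplacian is never Taylor expanded, and the perturbation analysis comes from a single matrix identity. The proof covers every $\alpha\in[0,1]$ in both the dense and the sparse regime. It also weakens the sparsity assumption: the expected degrees need only grow faster than $\log n$, in place of $(\log n)^2$.
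\end{abstract}

\section{Introduction}
\label{Sec::Intro}
Spectral methods represent the nodes of a network as points built from the leading eigenvectors of a graph matrix. How well communities can be told apart depends on how these points fluctuate, and row-wise central limit theorems describe the fluctuations. For a graph with adjacency matrix $A$ and degree matrix $D$, \citet{ParkHao} proved such a theorem for the family
\[
    D^{-\alpha}AD^{-\alpha},\qquad \alpha\in[0,1],
\]
and used it to compare degree normalizations. We ask how little is needed to prove it.

The obstacle is that $D$ depends on $A$. Let $P$ be the matrix of edge probabilities and $T$ the diagonal matrix of expected degrees. Following \citet{Tang2018}, Park and Hao perturb around $T^{-\alpha}PT^{-\alpha}$. They expand both factors $D^{-\alpha}$, estimate the resulting products in several norms, and compare the sample and population eigenvectors and eigenvalues. Their proof has ten lemmas and a proposition.

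Our starting point is that $P=XX^\top$ keeps its rank when it is normalized by the \emph{observed} degrees:
\begin{equation}
    \label{Eq::Split}
    D^{-\alpha}AD^{-\alpha}=(D^{-\alpha}X)(D^{-\alpha}X)^\top+D^{-\alpha}(A-P)D^{-\alpha}.
\end{equation}
The two summands are dependent, but this is irrelevant to a deterministic perturbation bound. We prove such a bound directly for the embedding, without diagonalizing the signal. The expected degrees appear only in the last step, through the mean value theorem applied to the degree of one node.

The case $\alpha=0$ of the theorem goes back to \citet{Athreya2016} and the case $\alpha=1/2$ to \citet{Tang2018}, who assume that the degrees grow faster than $(\log n)^4$. For $\alpha=0$, \citet{Xie2022} reaches degrees of order $\log n$ and obtains Berry--Esseen bounds by a fine entrywise analysis. \citet{Fan2025} treat a wider class of generalized Laplacians using local laws and a decorrelation of $D$ from $A$. Our argument needs no entrywise eigenvector bound, leave-one-out construction, or resolvent.

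Several of our ingredients have earlier sources. The noise term in Equation~\eqref{Eq::Split} appears, for $\alpha=1/2$, in the proof by \citet{Le2017} that regularized Laplacians concentrate. The linear term in our expansion is the familiar one from \citet{Tang2018}; see also \citet{Abbe2020}, and \citet{Zhong2026} for deterministic expansions of low-rank estimators in general. One step of our perturbation bound is a form of the residual argument of \citet{Davis1970}. The passage from the Frobenius norm to a single row by exchangeability is taken from \citet[Proposition~1]{ParkHao}, and the closing Lindeberg--Feller computation is the same as theirs. We prove each of these steps in full.

This paper makes two contributions. The first is the shorter proof, which consists of two lemmas, a proposition, and a concluding calculation. The second is the weaker sparsity condition, which requires no additional work. Section~\ref{Sec::Embedding} defines the embedding, Section~\ref{Sec::RDPG} gives the model and the theorem, and Section~\ref{Sec::Discussion} discusses the scope of the method. Appendix~\ref{Sec::Proof} contains the complete proof.

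\section{\texorpdfstring{Degree-$\alpha$ Spectral Embeddings}{Degree-alpha Spectral Embeddings}}
\label{Sec::Embedding}
Let $A=(a_{jk})$ be the adjacency matrix of a simple undirected graph on $n$ nodes. Write $d_j=\sum_k a_{jk}$ for the degrees and $D=\diag(d_1,\ldots,d_n)$. If no node is isolated, the degree-$\alpha$ Laplacian is $\hat L_\alpha=D^{-\alpha}AD^{-\alpha}$.

\begin{definition}[Spectral Embedding]
    Suppose that the $r$ largest eigenvalues of a symmetric matrix $L$ are positive. Collect them in a diagonal matrix $\Lambda$, and collect corresponding orthonormal eigenvectors in the columns of $U$. We call $U\Lambda^{1/2}$ a rank-$r$ spectral embedding of $L$. For $L=\hat L_\alpha$ we denote it by $\hat X_\alpha$.
\end{definition}

\section{Random Dot Product Graphs}
\label{Sec::RDPG}
We use the model of \citet{ParkHao}. Fix a dimension $r$ and a distribution $F$ on $\mathbb R^r$. Let $\xi\sim F$ and $\mu=\E[\xi]$.

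\begin{model}
    \label{Model::RDPG}
    The latent positions $\xi_1,\ldots,\xi_n$ are independent with law $F$ and form the rows of $\Xi\in\mathbb R^{n\times r}$. For a sparsity factor $\rho_n\in(0,1]$, put $X=\rho_n^{1/2}\Xi$ and $P=(p_{jk})=XX^\top$. Given $\Xi$, the entries $a_{jk}$ with $j<k$ are independent $\mathrm{Bern}(p_{jk})$ variables, and $A$ is symmetric with zero diagonal.
\end{model}

The population embedding is $X_\alpha=T^{-\alpha}X$, where $T=\diag(t_1,\ldots,t_n)$ and $t_j=\sum_{k\neq j}p_{jk}$.

\begin{condition}
    \label{Cond::Standing}
    The distribution $F$ and the sequence $\rho_n$ have these properties.
    \begin{enumerate}
        \item[\textup{(a)}] $\ip{x}{y}\in[0,1]$ for all $x,y\in\operatorname{Supp}(F)$. In particular, $\norm{x}\leq1$ on the support.
        \item[\textup{(b)}] Either $\rho_n\equiv1$ or $\rho_n\to0$, and $\delta_n:=n\rho_n$ satisfies $\delta_n/\log n\to\infty$.
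        \item[\textup{(c)}] For some $c>0$, we have $\ip{x}{\mu}\geq c$ on $\operatorname{Supp}(F)$.
        \item[\textup{(d)}] No proper linear subspace of $\mathbb R^r$ contains $\operatorname{Supp}(F)$.
    \end{enumerate}
\end{condition}

\begin{remark}
    This is Condition~1 of \citet{ParkHao}, except that they require $\delta_n/(\log n)^2\to\infty$ in \textup{(b)}. The proof shows that the embeddings are defined with probability tending to one. They may be given any value on the remaining event.
\end{remark}

For $x,y\in\operatorname{Supp}(F)$, set
\[
    h(y)=\frac{y}{\ip{y}{\mu}^{2\alpha}},\qquad
    \Upsilon_\alpha=\E\left[\frac{\xi\xi^\top}{\ip{\xi}{\mu}^{2\alpha}}\right],\qquad
    g(x,y)=h(y)-\frac{\alpha\Upsilon_\alpha x}{\ip{x}{\mu}}.
\]
Condition~\ref{Cond::Standing} makes $h$ and $g$ bounded and $\Upsilon_\alpha$ positive definite. A subscript $i*$ denotes the $i$th row of a matrix.

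\begin{theorem}
    \label{Thm::Main}
    Let $\alpha\in[0,1]$. Under Model~\ref{Model::RDPG} and Condition~\ref{Cond::Standing}, there are orthogonal matrices $Q_n$ such that, for every fixed $i$ and conditional on $\xi_i$,
    \[
        S_n:=n^{\alpha+1/2}\rho_n^\alpha\left[(\hat X_\alpha Q_n)_{i*}-(X_\alpha)_{i*}\right]^\top\overset{d}{\longrightarrow}\mathcal N\big(0,\Sigma_\alpha(\xi_i)\big).
    \]
    Here $\Sigma_\alpha(x)=\ip{x}{\mu}^{-2\alpha}\,\Upsilon_\alpha^{-1}\Gamma_{\rho,\alpha}(x)\Upsilon_\alpha^{-1}$ and
    \[
        \Gamma_{\rho,\alpha}(x)=
        \begin{cases}
            \E\left[\ip{x}{\xi}\big(1-\ip{x}{\xi}\big)\,g(x,\xi)g(x,\xi)^\top\right], & \rho_n\equiv1,\\[0.5em]
            \E\left[\ip{x}{\xi}\,g(x,\xi)g(x,\xi)^\top\right], & \rho_n\to0.
        \end{cases}
    \]
\end{theorem}

\paragraph{Interpretation}
This is Theorem~1 of \citet{ParkHao} under the weaker sparsity condition. As in their paper, conditional convergence means that the conditional laws converge in probability. Explicitly,
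\[
    \beta\Big(\mathcal L(S_n\mid\xi_i),\,\mathcal N\big(0,\Sigma_\alpha(\xi_i)\big)\Big)\overset{p}{\longrightarrow}0,
\]
where $\beta(\nu,\nu')$ is the supremum of $|\int f\,d\nu-\int f\,d\nu'|$ over $1$-Lipschitz functions with $|f|\leq1$. This distance metrizes weak convergence.

\paragraph{Proof Sketch}
We rescale Equation~\eqref{Eq::Split} to read $L=YY^\top+N$, with $G=Y^\top Y$ of constant order. After this rescaling, no range of $\alpha$ needs special treatment. Lemma~\ref{Lm::Expansion} shows that an embedding $Z$ of $L$ can be rotated so that
\[
    \norm{ZQ-Y-NYG^{-1}}_F\leq C\big(\norm{N}\,\norm{NY}_F+\norm{Y^\top NY}_F\big).
\]
Variance computations and the crude bound $\norm{N}=o_P(1)$ make the right side $o_P(\delta_n^{-1/2})$. By exchangeability, a fixed row of the error is smaller by a further factor $\sqrt n$, which is the accuracy the theorem requires. The $i$th rows of $NYG^{-1}$ and $Y$ then produce the two terms of $g$.

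\section{Discussion}
\label{Sec::Discussion}
The proof never uses a rate for $\norm{A-P}$ beyond $o_P(\delta_n)$, because the remainder involves $\norm{N}\,\norm{NY}_F$ instead of $\norm{N}^2$. This is why one logarithm suffices. For $\alpha>0$, a requirement of order $\log n$ cannot be avoided: an Erd\H{o}s--R\'enyi graph with expected degree $\frac12\log n$ has isolated nodes with probability tending to one, and $\hat L_\alpha$ is then undefined. We do not treat degrees of exact order $\log n$.

The method has limits. Like the proof of \citet{ParkHao}, it relies on exchangeable nodes and a positive semidefinite $P$. It does not give a remainder bound that is uniform over the rows, or a Berry--Esseen bound like that of \citet{Xie2022}.

\appendix
\section{Proof of Theorem~\ref{Thm::Main}}
\label{Sec::Proof}

\subsection{Notation and Preliminaries}
\label{Sec::Notation}
The spectral and Frobenius norms are $\norm{\cdot}$ and $\norm{\cdot}_F$, and $C$ denotes a constant that does not depend on $n$. Abbreviate $\rho=\rho_n$, $\delta=\delta_n$, and $\tau_j=\ip{\xi_j}{\mu}\in[c,1]$. Define
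\[
    E=\frac{A-P}{\delta},\qquad W=\Big(\frac D\delta\Big)^{-\alpha},\qquad Y=\frac{W\Xi}{\sqrt n},\qquad G=Y^\top Y,\qquad N=WEW.
\]
Since $P/\delta=\Xi\Xi^\top/n$, we have
\[
    \delta^{2\alpha-1}\hat L_\alpha=W(A/\delta)W=YY^\top+N,
\]
and $Z=\delta^{\alpha-1/2}\hat X_\alpha$ is a spectral embedding of this matrix. Let $H$ be the $n\times r$ matrix with rows $h(\xi_j)^\top/\sqrt n$. It depends only on $\Xi$ and satisfies $\norm{H}_F\leq C$.

Our one concentration tool is the matrix Bernstein inequality \citep[Theorem~1.4]{Tropp2012}, in the following form. If $B_k$ are finitely many independent, centered, symmetric $m\times m$ matrices with $\norm{B_k}\leq1$ and $\norm{\sum_k\E B_k^2}\leq\delta$, then
\begin{equation}
    \label{Eq::Bernstein}
    \Prob\Big(\Big\lVert\sum_kB_k\Big\rVert\geq\varepsilon\delta\Big)\leq2m\,e^{-\varepsilon^2\delta/3},\qquad0<\varepsilon\leq1.
\end{equation}

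\subsection{A Helper Lemma}
\begin{lemma}
    \label{Lm::Bounds}
    Condition~\ref{Cond::Standing} implies the following.
    \begin{enumerate}
        \item[\textup{(a)}] $\norm{E}=o_P(1)$ and $\max_j|d_j/\delta-\tau_j|=o_P(1)$.
        \item[\textup{(b)}] $\norm{W}=O_P(1)$, $\norm{WY-H}_F=O_P(\delta^{-1/2})$, and $G=\Upsilon_\alpha+o_P(1)$.
        \item[\textup{(c)}] $\norm{EH}_F=O_P(\delta^{-1/2})$ and $\norm{H^\top EH}_F=O_P((n\delta)^{-1/2})$.
    \end{enumerate}
\end{lemma}

\begin{proof}
(a) The diagonal entries of $E$ are at most $1/n$ in absolute value. The off-diagonal part of $A-P$ is $\sum_{j<k}(a_{jk}-p_{jk})(e_je_k^\top+e_ke_j^\top)$, where the $e_j$ are the standard basis vectors. Given $\Xi$, the expected squares of these summands add up to a diagonal matrix with entries at most $\delta$, so Equation~\eqref{Eq::Bernstein} applies with $m=n$.

Given $\xi_j$ alone, $d_j\sim\mathrm{Bin}(n-1,\rho\tau_j)$. Hence $d_j/\delta$ has conditional mean within $1/n$ of $\tau_j$ and conditional variance at most $1/\delta$. Apply Equation~\eqref{Eq::Bernstein} with $m=1$ and take a union bound over $j$. In both applications the failure probability is at most $2ne^{-\varepsilon^2\delta/3}$, which tends to zero.

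(b) By (a), with probability tending to one every $d_j/\delta$ lies in $[c/2,\infty)$, where $s\mapsto s^{-2\alpha}$ is bounded and Lipschitz. On this event, $\norm{W}\leq C$ and
\[
    \norm{WY-H}_F^2=\frac1n\sum_j\big((d_j/\delta)^{-2\alpha}-\tau_j^{-2\alpha}\big)^2\norm{\xi_j}^2\leq\frac Cn\sum_j(d_j/\delta-\tau_j)^2.
\]
The right side has expectation at most $C(\delta^{-1}+n^{-2})$, so it is $O_P(\delta^{-1})$. Consequently,
\[
    G=n^{-1/2}\Xi^\top WY=n^{-1/2}\Xi^\top H+o_P(1)=\Upsilon_\alpha+o_P(1)
\]
by the law of large numbers.

(c) Let $u,v\in\mathbb R^n$ depend only on $\Xi$. Adding the squared conditional mean of $u^\top Ev$ to its conditional variance gives
\[
    \E\big[(u^\top Ev)^2\mid\Xi\big]\leq\frac{\norm{u}^2\norm{v}^2}{n^2}+\frac{\rho}{\delta^2}\sum_{j<k}(u_jv_k+u_kv_j)^2\leq\frac{3\norm{u}^2\norm{v}^2}{n\delta}.
\]
Sum over the columns $v$ of $H$. Summing also over $u=e_1,\ldots,e_n$ gives $\E\norm{EH}_F^2\leq C/\delta$. Summing instead over the columns $u$ of $H$ gives $\E\norm{H^\top EH}_F^2\leq C/(n\delta)$.
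\end{proof}

\subsection{The Spectral Expansion and Negligibility of Its Remainder}
The next lemma is deterministic and holds for arbitrary $Y$ and $N$.

\begin{lemma}
    \label{Lm::Expansion}
    Let $\kappa\in(0,1)$ and $Y\in\mathbb R^{n\times r}$, and suppose that $G=Y^\top Y$ has all its eigenvalues in $[\kappa,1/\kappa]$. Let $N$ be symmetric with $\norm{N}<\kappa/2$. Then $L=YY^\top+N$ has a rank-$r$ spectral embedding $Z$, and $ZZ^\top$ is determined by $L$. The matrix $K=Z^\top YG^{-1}$ is invertible, and the orthogonal matrix $Q=K(K^\top K)^{-1/2}$ satisfies
    \[
        \norm{ZQ-Y-NYG^{-1}}_F\leq C_\kappa\big(\norm{N}\,\norm{NY}_F+\norm{Y^\top NY}_F\big),
    \]
    where $C_\kappa$ depends only on $\kappa$.
\end{lemma}

\begin{proof}
By Weyl's inequality, the ordered eigenvalues of $L$ and $YY^\top$ differ by at most $\norm{N}$. So the top $r$ eigenvalues of $L$ exceed $\kappa/2$, and the others have absolute value at most $\norm{N}<\kappa/2$. Thus $Z$ exists, $ZZ^\top$ is unique, and the discarded part $M=L-ZZ^\top$ satisfies $MZ=0$ and $\norm{M}\leq\norm{N}$. Multiplying $ZZ^\top=YY^\top+N-M$ on the right by $YG^{-1}$ gives the identity
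\begin{equation}
    \label{Eq::Key}
    ZK=Y+(N-M)YG^{-1}.
\end{equation}
It remains to show that $MY$ is small and that $K$ is close to $Q$. Both facts follow from this identity.

First multiply Equation~\eqref{Eq::Key} on the left by $M$. The left side vanishes, so $MY=M(MY-NY)G^{-1}$. Hence $\norm{MY}_F\leq\frac12\norm{MY}_F+\kappa^{-1}\norm{N}\,\norm{NY}_F$, that is,
\begin{equation}
    \label{Eq::MY}
    \norm{MY}_F\leq2\kappa^{-1}\norm{N}\,\norm{NY}_F.
\end{equation}

Next multiply Equation~\eqref{Eq::Key} on the left by $G^{-1}Y^\top$ to get
\[
    K^\top K-I_r=G^{-1}Y^\top(N-M)YG^{-1}.
\]
Since $\norm{YG^{-1}}^2=\norm{G^{-1}}\leq1/\kappa$, the right side has spectral norm at most $2\norm{N}/\kappa<1$, so $K$ is invertible. Using $K=Q(K^\top K)^{1/2}$ and $|s-1|\leq|s^2-1|$ for $s\geq0$, we find
\begin{equation}
    \label{Eq::KQ}
    \norm{K-Q}_F\leq\norm{K^\top K-I_r}_F\leq\kappa^{-2}\big(\norm{Y^\top NY}_F+\norm{Y}\,\norm{MY}_F\big).
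\end{equation}

Finally, Equation~\eqref{Eq::Key} says that $ZQ-Y-NYG^{-1}=Z(Q-K)-MYG^{-1}$. As $\norm{Y}^2\leq1/\kappa$ and $\norm{Z}^2\leq\norm{L}\leq2/\kappa$, Equations~\eqref{Eq::MY} and \eqref{Eq::KQ} give the claim.
\end{proof}

We return to the random matrices of Section~\ref{Sec::Notation}. Fix $\kappa$ so that the eigenvalues of $\Upsilon_\alpha$ lie in $(\kappa,1/\kappa)$. Let $\Omega_n$ be the event that no node is isolated and the hypotheses of Lemma~\ref{Lm::Expansion} hold. Lemma~\ref{Lm::Bounds} gives $\norm{N}\leq\norm{W}^2\norm{E}=o_P(1)$ and $\Prob(\Omega_n)\to1$. Both $\hat X_\alpha$ and $X_\alpha$ are defined on $\Omega_n$, since $t_j=0$ would force $d_j=0$. On $\Omega_n$, let $Q_n$ be the matrix $Q$ of Lemma~\ref{Lm::Expansion} and define $R$ by
\begin{equation}
    \label{Eq::Expansion}
    ZQ_n=Y+WEHG^{-1}+R.
\end{equation}
Off $\Omega_n$, put $Q_n=I_r$ and $R=0$.

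\begin{proposition}
    \label{Prop::Remainder}
    For every fixed $i$, we have $\sqrt{n\delta}\,\norm{R_{i*}}=o_P(1)$.
\end{proposition}

\begin{proof}
Let $\Delta=WY-H$, so that $NY=WE(H+\Delta)$ and $Y^\top NY=(H+\Delta)^\top E(H+\Delta)$. By Lemma~\ref{Lm::Bounds},
\begin{align*}
    \norm{NY-WEH}_F&\leq\norm{W}\,\norm{E}\,\norm{\Delta}_F=o_P(\delta^{-1/2}),\\
    \norm{Y^\top NY}_F&\leq\norm{H^\top EH}_F+\norm{E}\,\norm{\Delta}_F\big(2\norm{H}_F+\norm{\Delta}_F\big)=o_P(\delta^{-1/2}).
\end{align*}
The first line and Lemma~\ref{Lm::Bounds}(c) also give $\norm{NY}_F=O_P(\delta^{-1/2})$. The bound in Lemma~\ref{Lm::Expansion} is therefore $o_P(\delta^{-1/2})$. Replacing $NY$ by $WEH$ with the first line, we obtain $\norm{R}_F=o_P(\delta^{-1/2})$.

In $ZQ_n=(ZK)(K^\top K)^{-1/2}$, both factors involve $Z$ only through $ZZ^\top$. Thus $R$ is a function of $(\Xi,A)$ that does not depend on the choice of eigenvectors. Relabeling the nodes preserves $\Omega_n$ and the law of $(\Xi,A)$, and it permutes the rows of $R$. These rows are therefore identically distributed. For every $\varepsilon>0$,
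\[
    \Prob\big(n\delta\norm{R_{i*}}^2>\varepsilon\big)=\E\Big[\frac1n\#\big\{j:n\delta\norm{R_{j*}}^2>\varepsilon\big\}\Big]\leq\E\min\Big\{1,\frac{\delta\norm{R}_F^2}{\varepsilon}\Big\}\longrightarrow0
\]
by bounded convergence.
\end{proof}

\subsection{Completion of the Proof}
\begin{proof}[Proof of Theorem~\ref{Thm::Main}]
Fix $i$ and put $\eta_j=(a_{ij}-p_{ij})/\sqrt\delta$. By the definitions of $Z$ and $X_\alpha$,
\[
    S_n=\sqrt{n\delta}\,(ZQ_n)_{i*}^\top-\sqrt\delta\,(t_i/\delta)^{-\alpha}\xi_i.
\]
Insert the $i$th row of Equation~\eqref{Eq::Expansion}. Proposition~\ref{Prop::Remainder} disposes of $R$, and the diagonal term is negligible because $|\eta_i|\leq\delta^{-1/2}$. This leaves
\begin{equation}
    \label{Eq::Row}
    S_n=\sqrt\delta\,\big[(d_i/\delta)^{-\alpha}-(t_i/\delta)^{-\alpha}\big]\xi_i+(d_i/\delta)^{-\alpha}G^{-1}\sum_{j\neq i}\eta_jh(\xi_j)+o_P(1).
\end{equation}

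Given $\Xi$, the $\eta_j$ with $j\neq i$ are independent and centered, and their variances sum to at most $1$. So $\sum_{j\neq i}\eta_jh(\xi_j)$ and $\sum_{j\neq i}\eta_j=(d_i-t_i)/\sqrt\delta$ are both $O_P(1)$. In particular $t_i/\delta$, like $d_i/\delta$, equals $\tau_i+o_P(1)$. By the mean value theorem, the first term of Equation~\eqref{Eq::Row} is $-\alpha\tau_i^{-\alpha-1}\xi_i\sum_{j\neq i}\eta_j+o_P(1)$. Since $G=\Upsilon_\alpha+o_P(1)$, we arrive at
\[
    S_n=S_n'+o_P(1),\qquad S_n':=\tau_i^{-\alpha}\Upsilon_\alpha^{-1}\sum_{j\neq i}\eta_j\,g(\xi_i,\xi_j).
\]

Now condition only on $\xi_i=x$, where $x\in\operatorname{Supp}(F)$. The vectors $\eta_jg(x,\xi_j)$ with $j\neq i$ are independent and centered. Their norms are at most $C\delta^{-1/2}\to0$, so Lindeberg's condition holds. Their covariances sum to
\[
    \frac{n-1}{n}\,\E\left[\ip{x}{\xi}\big(1-\rho\ip{x}{\xi}\big)\,g(x,\xi)g(x,\xi)^\top\right]\longrightarrow\Gamma_{\rho,\alpha}(x).
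\]
The Lindeberg--Feller theorem, which allows a singular limiting covariance, shows that $\mathcal L(S_n'\mid\xi_i=x)$ converges weakly to $\mathcal N(0,\Sigma_\alpha(x))$ for every such $x$. Lastly,
\[
    \beta\big(\mathcal L(S_n\mid\xi_i),\,\mathcal L(S_n'\mid\xi_i)\big)\leq\E\big[\min\{2,\norm{S_n-S_n'}\}\mid\xi_i\big].
\]
The right side tends to zero in mean, and hence in probability. The triangle inequality for $\beta$ gives the theorem.
\end{proof}

\end{document}
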